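\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\un}{\mathsf{un}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\Allow}{\mathsf{Allow}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Buchi}{\mathsf{Buchi}}
\newcommand{\coBuchi}{\mathsf{coBuchi}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\lstart}{\mathsf{start}}
\newcommand{\lidle}{\mathsf{idle}}
\newcommand{\lwin}{\mathsf{win}}
\newcommand{\llose}{\mathsf{lose}}
\newcommand{\lok}{\mathsf{ok}}
\newcommand{\areset}{\mathsf{reset}}
\newcommand{\aclaim}{\mathsf{claim}}
\newcommand{\apass}{\mathsf{pass}}

\title{Tight Bounds and a Sensor Dichotomy for\\ Games with Probabilistic Uncertainty}
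\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Games with probabilistic uncertainty, due to Chatterjee, Chmelik and Majumdar,
model a controller that reads the state through a noisy sensor.
For an opponent who sees all states and moves but not the readings, their
classification of the qualitative problems leaves five complexity gaps.
We close all five, for randomized strategies and the standard semantics in which
each reading is drawn once and remembered.
Almost-sure reachability and B\"uchi are 2EXPTIME-complete, positive safety and
coB\"uchi are EXPTIME-complete, and positive reachability is PTIME-complete.
We also classify the two almost-sure problems for every fixed finite noise channel.
If each input of the channel has a most informative reading, then hiding the
readings from the opponent never changes the answer, and the problems are
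EXPTIME-complete. For every other channel they are 2EXPTIME-complete.
Finally, the formula for the probability measure in the original preprint
redraws all past readings in each round. We show that if it is taken literally,
then even almost-sure safety and reachability are undecidable.
\end{abstract}

\section{Introduction}

A controller seldom knows the exact state of the system it drives.
It receives sensor readings, which depend on the state and on random noise,
and it has to meet its specification whatever the environment does.
Since the noise arises inside the sensor, even an environment that knows the
state and sees every control action need not know what the controller has read.
This paper determines when the controller can profit from that privacy in
qualitative synthesis, and how hard it is to decide whether it can win.

Games in which the controller has partial observation go back to
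Reif~\cite{Reif84}.
Against a perfectly informed opponent, almost-sure reachability and B\"uchi
objectives are EXPTIME-complete~\cite{CDHR07,BGG17}.
When both players have partial observation they are 2EXPTIME-complete, by work of
Bertrand, Genest and Gimbert~\cite{BGG17} and of Gripon and Serre~\cite{GS09}.
In these two-sided models, states and moves can be hidden from the opponent.

Chatterjee, Chmelik and Majumdar~\cite{CCM12} introduced \emph{games with
probabilistic uncertainty} for control through noisy sensors.
All moves are public, and the opponent, Player~2, sees the true state.
An \emph{all-powerful} opponent also sees the readings of the controller,
Player~1. We call an opponent who does not see them \emph{ordinary}.
The main theorem of~\cite{CCM12} classifies sure, almost-sure and positive
winning, with upper bounds from partial-observation games and lower bounds from
partially observable Markov decision processes (POMDPs).
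For the ordinary opponent five entries are left open.
Almost-sure reachability, almost-sure B\"uchi, positive safety and positive
coB\"uchi are placed between EXPTIME and 2EXPTIME, and positive reachability
between PTIME and EXPTIME.
The lower bounds for general two-sided games do not settle these entries,
because here neither a state nor a move is hidden from the opponent.

Our first contribution is to close the five gaps
(Theorem~\ref{thm:main} and Table~\ref{tab:complexity}).
Strategies are randomized, and each reading is drawn once and remembered.
The two almost-sure problems are 2EXPTIME-complete, even if the sensor reports
the true state with probability at least $1-\varepsilon$, for any fixed
$\varepsilon>0$.
So private sensor noise alone makes them as hard as general two-sided games.
The three positive problems have the same answer for both kinds of opponent, and
their complexity is at the lower end of the gap.

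Our second contribution is a dichotomy that identifies the sensors responsible
for the extra exponential (Theorem~\ref{thm:dichotomy}).
Fix a finite channel, and let the sensor send a label of the current state
through it.
Call the channel \emph{focused} if every input has a reading that excludes all
the inputs excluded by any of its other readings.
Over a focused channel, almost-sure reachability and B\"uchi have the same answer
for both kinds of opponent and are EXPTIME-complete.
Over every other channel they are 2EXPTIME-complete against the ordinary opponent.
Independent bit flips, the motivating example of~\cite{CCM12}, give a focused
channel. A threshold detector with a grey zone does not.

Our third contribution concerns the probability measure.
The informal description of the game in~\cite{CCM12}, its definition of
outcomes, and its product construction all draw each reading once.
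The inductive formula for the measure in that preprint does something else: it
draws a new noisy copy of the whole history in every round.
We show that under this formula the almost-sure and positive problems are all
undecidable, with the exception of positive reachability
(Theorem~\ref{thm:resample}).
The classification therefore has to be understood with readings drawn once, as
it is here.

Several ingredients come from earlier work.
Strategies that play all safe moves uniformly are from~\cite{CDHR07,BGG17}.
Our treatment of positive winning adapts the fixed-point arguments
of~\cite{BGG17}, where an exponential bound for a perfectly informed almost-sure
player already appears, and we claim no new technique for that part.
Checking a computation at a secret position is the idea behind the lower bounds
of~\cite{Reif84,BGG17}, and dividing a check among many small automata is due to
Kozen~\cite{Kozen77}.
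The undecidability proof borrows Witsenhausen's link between zero-error
communication and graph colouring~\cite{Wit76}.
The new points are the criterion on sensors, the simulation of an all-powerful
opponent when it holds, a lower bound that uses only sensor noise when it fails,
and the analysis of resampling.

\section{Games with Probabilistic Uncertainty}\label{sec:def}

For a finite set $X$, let $\dist(X)$ be the set of probability distributions on
$X$. The support of a distribution $\kappa$ is written $\supp\,\kappa$.

\smallskip\noindent{\em Games.}
A game is a tuple $G=(L,\Sigma_I,\Sigma_O,\Delta,Y,\un)$.
Here $L$ is a finite set of locations, $\Sigma_I$ and $\Sigma_O$ are the finite
alphabets of Players~1 and~2, and
$\Delta:L\times\Sigma_I\times\Sigma_O\to\dist(L)$ is the transition function.
The finite set $Y$ contains the \emph{readings}, and $\un:L\to\dist(Y)$ is the
\emph{sensor}.
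Games are given explicitly, with rational probabilities.
In~\cite{CCM12} one has $Y=L$. This is no restriction, since we can add
unreachable locations and identify $Y$ with a subset of $L$.

\smallskip\noindent{\em Histories and strategies.}
The play starts in a given location $\ell_0$.
In round $i\ge1$, Player~1 picks $a_i\in\Sigma_I$ and then Player~2 picks
$b_i\in\Sigma_O$. Next, $\ell_i$ is drawn from $\Delta(\ell_{i-1},a_i,b_i)$ and
$y_i$ from $\un(\ell_i)$.
A \emph{history} and its \emph{view} are sequences
\[
h=\ell_0\,a_1b_1\ell_1y_1\cdots a_nb_n\ell_ny_n,\qquad
\view(h)=a_1b_1y_1\cdots a_nb_ny_n .
\]
The history is \emph{legal} if all its transitions and readings have positive
probability.
A strategy $\alpha$ of Player~1 maps views to $\dist(\Sigma_I)$. It is
\emph{pure} if it does not randomize.
A view or history is \emph{consistent} with $\alpha$ if each $a_i$ has positive
probability under $\alpha$ at the preceding view.
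An \emph{all-powerful} strategy $\beta$ of Player~2 maps a history and a letter
of $\Sigma_I$ to $\dist(\Sigma_O)$.
It is \emph{ordinary} (``not all-powerful'' in~\cite{CCM12}) if it does not
depend on the readings.

Player~1 has perfect recall. By Kuhn's theorem~\cite{Kuhn53}, a countable mixture
of his strategies is equivalent to a strategy, and over finitely many rounds
every strategy is equivalent to a mixture of pure ones.
We omit the reading of $\ell_0$ that is provided in~\cite{CCM12}.
As $\ell_0$ is known, that reading is only a coin toss and does not affect the
existence of winning strategies.

\smallskip\noindent{\em Probability measure.}
The measure $\Prb=\Prb^{\alpha,\beta}_{\ell_0}$ on infinite plays is determined
by $\Prb(\ell_0)=1$ and, for $h$ as above, by
\begin{equation}\label{eq:measure}
\Prb(h\,a\,b\,\ell\,y)=\Prb(h)\cdot\alpha(\view(h))(a)\cdot\beta(h,a)(b)\cdot
\Delta(\ell_n,a,b)(\ell)\cdot\un(\ell)(y).
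\end{equation}
We use this measure everywhere except in Section~\ref{sec:resample}.

\smallskip\noindent{\em Objectives and winning modes.}
For $T\subseteq L$, the objectives $\Reach(T)$, $\Safe(T)$, $\Buchi(T)$ and
$\coBuchi(T)$ ask that $\ell_i\in T$ for some $i$, for all $i$, for infinitely
many $i$, and for all but finitely many $i$, respectively.
A strategy $\alpha$ is \emph{almost-sure} (resp.\ \emph{positive}) winning
against a kind of opponent if the objective has probability $1$ (resp.\ positive
probability) for every $\beta$ of that kind.
The decision problems ask whether such an $\alpha$ exists.
Making $T$ absorbing turns $\Reach(T)$ into $\Buchi(T)$, and making
$L\setminus T$ absorbing turns $\Safe(T)$ into $\coBuchi(T)$.
Both changes preserve the sensor and all winning probabilities.

\smallskip\noindent{\em Channels.}
A \emph{channel} is a map $W:X\to\dist(Y)$ with $X$ and $Y$ finite and nonempty.
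In particular, a sensor is a channel with $X=L$.
A game is \emph{over $W$} if $\un(\ell)=W(\lambda(\ell))$ for some labelling
$\lambda:L\to X$.
For a reading $y$, let $C_y=\set{x\in X\mid W(x)(y)>0}$ be the set of inputs
that can produce it.

\begin{definition}
A reading $y\in\supp\,W(x)$ is \emph{sharpest} for $x$ if $C_y\subseteq C_{y'}$
for all $y'\in\supp\,W(x)$.
The channel is \emph{focused} if every input has a sharpest reading.
\end{definition}

A game over a focused channel has a focused sensor, because taking preimages
under $\lambda$ preserves inclusions.

\begin{example}\label{ex:channels}
Deterministic channels, channels of full support and erasure channels are focused.
So is every channel with two inputs, since the sets $C_y$ containing a given
input then form a chain.
A product of focused channels is focused, since $C_{(y,y')}=C_y\times C_{y'}$.
Hence any sensor that corrupts the bits of the state separately and
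independently is focused.
The \emph{threshold channel} has inputs $0,*,1$ and readings $0,1$.
It reports $0$ and $1$ faithfully, and gives a random reading on input $*$.
It is not focused, since $C_0=\set{0,*}$ and $C_1=\set{*,1}$ are incomparable.
\end{example}

\noindent{\em Known results.}
The product construction of~\cite{CCM12} is a partial-observation game on pairs
of a location and a reading, and its measure is~\eqref{eq:measure}.
Conversely, a POMDP is a game with $|\Sigma_O|=1$ and a deterministic sensor.
The bounds listed in~\cite{CCM12} therefore hold for the
measure~\eqref{eq:measure}. We use the following ones.

\begin{theorem}[\cite{CCM12,CDHR07,BGG17,CDH10}]\label{thm:known}
\begin{enumerate}
\item Almost-sure winning for reachability and B\"uchi objectives is in EXPTIME
against the all-powerful opponent, and in 2EXPTIME against the ordinary opponent.
\item Positive winning for safety and coB\"uchi objectives is EXPTIME-hard,
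already for POMDPs.
\end{enumerate}
\end{theorem}

\section{Reduction: Ordinary Opponents to All-powerful Opponents}\label{sec:upper}

A strategy that wins against the all-powerful opponent also wins against the
ordinary one.
In this section we show that the two opponents give the same winning locations
in two cases: for positive winning with any sensor, and for almost-sure winning
with a focused sensor.

\smallskip\noindent{\bf Positive reachability.}
Let $R_0=T$, let
\[
R_{i+1}=R_i\cup\set{\ell\mid\exists a\,\forall b:\
\supp\,\Delta(\ell,a,b)\cap R_i\ne\emptyset},
\]
and let $R=\bigcup_iR_i$. This set is computable in polynomial time.

\begin{lemma}\label{lem:posreach}
Against either opponent, Player~1 wins $\Reach(T)$ positively if and only if
$\ell_0\in R$.
\end{lemma}
\begin{proof}
If Player~1 plays uniformly at random, then from $R_{i+1}\setminus R_i$ the play
enters $R_i$ with positive probability, whatever Player~2 does.
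For $\ell\notin R$ and any $a$, some $b$ satisfies
$\supp\,\Delta(\ell,a,b)\cap R=\emptyset$.
Choosing such letters is an ordinary strategy that keeps the play outside
$R\supseteq T$.
\qed
\end{proof}

\noindent{\bf Positive coB\"uchi.}
For $Z\subseteq L$, $\ell\in Z$ and $a\in\Sigma_I$, put
$O_Z(\ell,a)=\set{b\mid\supp\,\Delta(\ell,a,b)\subseteq Z}$.
A \emph{$Z$-history} is a legal history that starts in $Z$ and has
$b_i\in O_Z(\ell_{i-1},a_i)$ for all $i$.
A location $\ell\in Z$ is \emph{$Z$-safe} if Player~1 has a pure strategy such
that all $Z$-histories from $\ell$ consistent with it stay in $T$.

This property is decided by a perfect-information safety game on the subsets of $Z$.
At position $S$, Player~1 picks $a$, his adversary picks $(b,y)$, and the next
position is
\[
\set{\ell'\in C_y\mid\exists \ell\in S:\ b\in O_Z(\ell,a)\text{ and }
\Delta(\ell,a,b)(\ell')>0}.
\]
Player~1 must keep the position a subset of $T$, possibly empty.
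The position reached from $\set{\ell}$ along a view consists of the last
locations of the $Z$-histories from $\ell$ with that view.
So $\ell$ is $Z$-safe exactly when Player~1 wins from $\set\ell$, and this can be
tested in exponential time.
If $\ell$ is not $Z$-safe, then every pure strategy is consistent with a
$Z$-history from $\ell$ that has at most $K=2^{|L|}$ rounds and ends outside $T$.

Now start with $Z=L$. As long as possible, remove from $Z$ one location $\ell$
such that (i)~$O_Z(\ell,a)=\emptyset$ for some $a$, or (ii)~$\ell$ is $Z$-safe.
Let $Z^*$ be the final set. It is computed in exponential time.

\begin{lemma}\label{lem:poscobuchi}
Against either opponent, Player~1 wins $\coBuchi(T)$ positively if and only if
$\ell_0\notin Z^*$.
\end{lemma}
\begin{proof}
Suppose $\ell_0\in Z^*$.
Let $\beta$ answer $a$ at $\ell\in Z^*$ uniformly in the nonempty set
$O_{Z^*}(\ell,a)$. This strategy is ordinary and keeps the play in $Z^*$.
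Let $p$ be the least positive probability in $\Delta$ and $\un$.
No location of $Z^*$ is $Z^*$-safe.
Hence from each of them, under any pure strategy, $L\setminus T$ is visited
within $K$ rounds with probability at least $(p^2/|\Sigma_O|)^K$.
By averaging, this holds for all strategies, and so for the continuation of any
strategy after any history.
Thus $L\setminus T$ is visited infinitely often with probability~$1$.

Suppose $\ell_0\notin Z^*$.
For each $\ell$ removed by rule~(ii), let $\alpha_\ell$ be a strategy that
witnessed its removal. For the other locations let $\alpha_\ell$ be arbitrary.
Player~1 draws a pair $(N,\ell)$ from a distribution of full support on
$\mathbb N\times L$. He plays uniformly for $N$ rounds, and then starts
$\alpha_\ell$ afresh.

Fix an all-powerful $\beta$.
Call a history from $\ell_0$ \emph{possible} if it has positive probability when
$\beta$ faces uniform play.
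A history that has positive probability when $\beta$ faces any other strategy is
also possible.
Among the locations occurring in possible histories, let $m$ be the one removed
first. It exists because $\ell_0$ is removed.
Let $Z$ be the current set just before the removal of $m$.

All possible histories stay in $Z$.
So if a possible history $h$ ends in $\ell$, then
$\supp\,\beta(h,a)\subseteq O_Z(\ell,a)$ for every $a$.
In particular rule~(i) does not apply to $m$, and $\alpha_m$ witnesses that $m$
is $Z$-safe.
Take a possible history $h$ ending in $m$, with $N$ rounds, say.
With positive probability Player~1 draws $(N,m)$ and $h$ occurs.
Every finite continuation of positive probability is then a $Z$-history from $m$
consistent with $\alpha_m$. So the play stays in $T$ from then on.
\qed
\end{proof}

\noindent{\bf Almost-sure B\"uchi.}
For $S\subseteq L$ put
\[
\post(S,a,b,y)=C_y\cap\bigcup_{\ell\in S}\supp\,\Delta(\ell,a,b).
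\]
The \emph{belief} $S\cdot v$ is obtained from $S$ by applying $\post$ along the
view $v$.
Let $\Win$ be the family of sets $S$ for which a single strategy wins $\Buchi(T)$
almost surely from every location of $S$ against the \emph{ordinary} opponent.
This family contains $\emptyset$ and is closed under subsets. Define
\[
\Allow(S)=\set{a\mid\post(S,a,b,y)\in\Win\text{ for all }b\text{ and }y}.
\]
Since $\post$ is monotone in $S$,
\begin{equation}\label{eq:antitone}
S\subseteq S'\quad\text{implies}\quad\Allow(S')\subseteq\Allow(S).
\end{equation}

\begin{lemma}\label{lem:allow}
Let $\alpha$ witness $S\in\Win$, and let $v$ be a view consistent with $\alpha$.
Then $S\cdot v\in\Win$ and $\supp\,\alpha(v)\subseteq\Allow(S\cdot v)$.
\end{lemma}
\begin{proof}
Put $\alpha_v(v')=\alpha(vv')$.
Take $\ell'\in S\cdot v$ and an ordinary strategy $\beta'$.
There is a legal history $h$ with view $v$ from some $\ell\in S$ to $\ell'$.
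Let $\beta$ play the Player-2 letters of $v$ in order, and then start $\beta'$
afresh.
Then $\beta$ is ordinary and $\Prb^{\alpha,\beta}_\ell(h)>0$.
Given $h$, the rest of the play has law $\Prb^{\alpha_v,\beta'}_{\ell'}$.
The B\"uchi objective does not depend on prefixes, so it has probability~$1$
under this law.
Hence $\alpha_v$ witnesses $S\cdot v\in\Win$.
For the second assertion, apply the first to all views $v\,a\,b\,y$ with
$a\in\supp\,\alpha(v)$.
\qed
\end{proof}

In particular $\Allow(S)\neq\emptyset$ for $S\in\Win$.
If $\set{\ell_0}\in\Win$, let $\alpha_\Win$ be the strategy that, at view $v$,
plays uniformly in $\Allow(\set{\ell_0}\cdot v)$.
Under $\alpha_\Win$ the belief stays in $\Win$ and contains the true location.

The idea of the next lemma is that an ordinary opponent can pretend that every
reading was a sharpest one. Each move that Player~1 can afford with his real
belief is also allowed at the pretended belief, so the opponent always has an
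answer ready.

\begin{lemma}\label{lem:focused}
If the sensor is focused and $\set{\ell_0}\in\Win$, then $\alpha_\Win$ wins
$\Buchi(T)$ almost surely against the all-powerful opponent.
\end{lemma}
\begin{proof}
Let $P$ be the set of pairs $(\ell,S)$ with $\ell\in S\in\Win$.
For $a\in\Allow(S)$ and $b\in\Sigma_O$, the \emph{$(a,b)$-successors} of
$(\ell,S)$ are the pairs $(\ell',\post(S,a,b,y))$ with
$\Delta(\ell,a,b)(\ell')>0$ and $\un(\ell')(y)>0$. They belong to $P$.
Let $P_0$ consist of the pairs with $\ell\in T$.
Let $P_{i+1}$ consist of $P_i$ and the pairs $(\ell,S)$ having some
$a\in\Allow(S)$ such that, for every $b$, some $(a,b)$-successor lies in $P_i$.
Put $U=P\setminus\bigcup_iP_i$.

If $U=\emptyset$, then after any history $\alpha_\Win$ visits $T$ within $|P|$
rounds with probability at least a fixed positive constant, whatever Player~2
does. Then $T$ is visited infinitely often with probability~$1$.

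Suppose instead that $(\ell,S)\in U$.
No pair in $U$ has its location in $T$.
For each $(\ell',S')\in U$ and $a\in\Allow(S')$ there is a letter
$b=b(\ell',S',a)$ such that all $(a,b)$-successors lie in $U$.
Let $\alpha$ witness $S\in\Win$, and let $y^*(\ell')$ denote a sharpest reading
for $\ell'$.
We define a strategy $\beta$ for plays from $\ell$. It maintains the sets
\[
\widehat S_0=S,\qquad
\widehat S_{i+1}=\post(\widehat S_i,a_{i+1},b_{i+1},y^*(\ell_{i+1})),
\]
and it plays $b_{i+1}=b(\ell_i,\widehat S_i,a_{i+1})$ whenever this is defined,
and a fixed letter otherwise.
This strategy does not use the actual readings, so it is ordinary.

Consider a history from $\ell$ of positive probability under $\alpha$ and
$\beta$. Let $S_i=S\cdot v_i$, where $v_i$ is its view after $i$ rounds.
We show by induction that
\[
\widehat S_i\subseteq S_i\qquad\text{and}\qquad(\ell_i,\widehat S_i)\in U .
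\]
This is clear for $i=0$. Assume it for $i$.
By Lemma~\ref{lem:allow} and~\eqref{eq:antitone},
$a_{i+1}\in\Allow(S_i)\subseteq\Allow(\widehat S_i)$.
Hence $b_{i+1}=b(\ell_i,\widehat S_i,a_{i+1})$.
The pair $(\ell_{i+1},\widehat S_{i+1})$ is an $(a_{i+1},b_{i+1})$-successor of
$(\ell_i,\widehat S_i)$, so it lies in $U$.
Moreover $C_{y^*(\ell_{i+1})}\subseteq C_{y_{i+1}}$, which gives
$\widehat S_{i+1}\subseteq S_{i+1}$.

Thus $T$ is never visited. This contradicts the choice of $\alpha$, since
$\ell\in S$.
\qed
\end{proof}

Lemmas~\ref{lem:posreach}, \ref{lem:poscobuchi} and~\ref{lem:focused}, together
with Theorem~\ref{thm:known}(1) and the two transformations of objectives in
Section~\ref{sec:def}, give the following.

\begin{theorem}\label{thm:upper}
Each problem below has the same answer for the ordinary and the all-powerful
opponent.
\begin{enumerate}
\item \emph{(Any sensor).} Positive reachability, which is in PTIME, and positive
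safety and coB\"uchi, which are in EXPTIME.
\item \emph{(Focused sensors).} Almost-sure reachability and B\"uchi, which are
in EXPTIME.
\end{enumerate}
\end{theorem}

\section{Reduction: Alternating Machines to Certificate Games}\label{sec:cert}

Our lower bounds pass through a game of perfect information that involves no
probabilities.

\smallskip\noindent{\bf Certificate games.}
A \emph{certificate game} consists of finite alphabets $A$ and $B$, and complete
deterministic finite automata $D_1,\dots,D_d$ over $A\times B\times\set{0,1}$,
where $d\geq1$.
A word $w\in(A\times B)^*$ is \emph{certified} if there is
$z\in\set{0,1}^{|w|}$, called a \emph{certificate}, such that every $D_j$ accepts
$(w,z)$.
In each round Eve picks a letter of $A$ and then Adam picks a letter of $B$.
Eve wins if some prefix of the play is certified.
The game is \emph{plain} if the automata ignore the third component.

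Eve's winning condition is open, so one of the players has a pure winning strategy.
By K\"onig's lemma, a winning strategy of Eve produces a certified prefix within
a bounded number of rounds.

\smallskip\noindent{\bf Encoding of computations.}
Alternating Turing machines with polynomial space accept exactly the languages in
EXPTIME, and those with exponential space accept exactly the languages in
2EXPTIME~\cite{CKS81}.
Fix such a machine $M$ and an input $u$, and let the tape positions be
$0,\dots,m-1$ with $m\ge|u|+3$.
We may assume that positions $0$ and $m-1$ are blank and never visited.
We may also assume that every configuration has two successors, numbered $0$ and
$1$, and that both successors of a halting configuration are equal to it.
Then $M$ accepts $u$ if and only if the existential player can force a visit to
the accepting state.

Write configurations as words in $\Gamma^m$, where the symbol under the head also
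carries the state.
Let $\iota_0\iota_1\cdots$ be the initial configuration followed by infinitely
many blanks.
A \emph{cell} is a triple $c=(\gamma,e,f)\in\Gamma\times\set{0,1}^2$, where $e$
is Eve's bit and $f$ is Adam's bit.
A row of $m$ cells that spells a configuration \emph{selects} a successor by the
bits of the cell carrying the head. It selects number $e$ if the state is
existential, and number $f$ otherwise.
Each symbol of the selected successor is given by a fixed function $\nxt$ of the
cell at that position and its two neighbours.

A sequence of cells $c_0c_1\cdots$ with symbols $\gamma_0\gamma_1\cdots$ is
\emph{correct} if, wherever the left-hand sides are defined,
\begin{equation}\label{eq:correct}
\gamma_k=\iota_k\quad(0\le k<m),\qquad
\gamma_{k+m}=\nxt(c_{k-1},c_k,c_{k+1})\quad(k\ge0).
\end{equation}
Here $c_{-1}$ is a blank cell.
The border positions stay blank, so~\eqref{eq:correct} says exactly that the rows
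spell the computation selected by the bits.

\begin{lemma}\label{lem:cert}
Deciding whether Eve wins a certificate game is 2EXPTIME-hard.
For plain games it is EXPTIME-hard.
\end{lemma}
\begin{proof}
\emph{Plain games.}
Let $m$ be polynomial in $|u|$.
Take $A=\Gamma\times\set{0,1}$ and $B=\set{0,1}$, so that every round produces a
cell.
There is one automaton for each residue $j$ modulo $m$.
It checks~\eqref{eq:correct} for the symbols whose index is congruent to $j$, and
it checks that the accepting state has occurred.
It needs a counter modulo $m$ and a constant number of cells and flags.
A word is certified exactly when it is correct and contains the accepting state.

If $M$ accepts, Eve wins by writing correct symbols and choosing her bits by a
winning strategy of the existential player.
Otherwise Adam chooses his bits by a winning strategy of the universal player for
as long as the word is correct, and no prefix is certified.

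\smallskip\noindent\emph{General games.}
Let $m=2^n$ with $n$ polynomial in $|u|$.
Take $A=\set{0,1}$ and $B=\Gamma\times\set{0,1}$, so that now Adam writes the
symbols.
Group the rounds into blocks of length $n+1$, numbered from $0$.
In block $k$, Adam's bits in the first $n$ rounds form an \emph{address}
$p_k\in\set{0,\dots,m-1}$, least significant bit first. The last round produces
the cell $c_k$.
A word made of complete blocks is \emph{faulty} if one of the following holds.
\begin{itemize}
\item[(F1)] We have $p_0\ne0$, or some $\gamma_k$ carries the accepting state, or
$\gamma_k\ne\iota_k$ for some $k$ such that none of $p_1,\dots,p_k$ is $0$.
\item[(F2)] We have $p_{k+1}\not\equiv p_k+1\pmod m$ for some $k$.
\item[(F3)] There are $k<k'$ such that $p_k=p_{k'}$, exactly one of
$p_{k+1},\dots,p_{k'}$ is $0$, and $\gamma_{k'}\ne\nxt(c_{k-1},c_k,c_{k+1})$.
\end{itemize}
When $p_k=k\bmod m$ for all $k$, the last address condition in (F1) means $k<m$,
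and the address conditions in (F3) mean $k'=k+m$.
Hence a word of complete blocks is not faulty exactly when $p_k=k\bmod m$ for all
$k$, the cells are correct, and the accepting state does not occur.

Call the positions where $z$ equals $1$ \emph{marks}.
For $1\le j\le n$, let $D_j$ accept $(w,z)$ exactly when $w$ consists of complete
blocks and one of the following holds.
\begin{itemize}
\item There is no mark, and (F1) holds.
\item There is exactly one mark, on some bit $i$ of an address $p_k$. Block $k+1$
exists, and $p_{k+1}$ differs from $(p_k+1)\bmod m$ in bit $i$.
\item There are exactly two marks, on the first rounds of blocks $k<k'$. The
addresses $p_k$ and $p_{k'}$ agree in bit $j$, and the last two conditions of
(F3) hold.
\end{itemize}
Each test keeps the position within the block.
Besides a constant number of bits and cells, the first needs a block counter
capped at $|u|+2$, and the second needs the index $i$.
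So $D_j$, the product of the three tests, can be built in polynomial time.
All the automata read the same marks, so in the third case they all accept only
if $p_k=p_{k'}$.
It follows that the certified words are exactly the faulty words.

As long as there is no fault, the configuration that Adam has to write is
determined by the preceding rows.
If $M$ accepts, Eve plays throughout each row the bit that a winning strategy of
the existential player prescribes for that configuration.
Then Adam deviates or writes the accepting state, and both cause a fault.
If $M$ does not accept, Adam writes correct addresses and symbols, and chooses the
bits of his cells by a winning strategy of the universal player. Then no fault
occurs.
\qed
\end{proof}

\section{Reduction: Certificate Games to Games with Probabilistic Uncertainty}
\label{sec:lower}

We now let the sensor noise guess the certificate.
The first step is to extract a private bit from any channel that is not focused.

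\begin{lemma}\label{lem:fork}
Let $W:X\to\dist(Y)$ be a channel that is not focused.
Then there are an input $x_*$, nonempty sets $X_0,X_1\subseteq X$, and readings
$y^0,y^1$ such that, with $Y_z=\bigcup_{x\in X_z}\supp\,W(x)$,
\begin{itemize}
\item[(a)] $\supp\,W(x_*)\subseteq Y_0\cup Y_1$;
\item[(b)] $y^z\in\supp\,W(x_*)\setminus Y_{1-z}$ for $z\in\set{0,1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x_*$ have no sharpest reading.
Choose $y^0\in\supp\,W(x_*)$ with $C_{y^0}$ minimal under inclusion.
As $y^0$ is not sharpest, there are $y^1\in\supp\,W(x_*)$ and
$x_0\in C_{y^0}\setminus C_{y^1}$.
Put $X_0=\set{x_0}$ and $X_1=X\setminus C_{y^0}$. Then (b) holds.

Let $y\in\supp\,W(x_*)$.
If $C_y\not\subseteq C_{y^0}$, then $y\in Y_1$.
Otherwise $C_y=C_{y^0}$ by minimality, and so $y\in Y_0$.
This proves (a).
Finally, (a) and (b) give $y^1\in Y_1$, so $X_1$ is nonempty.
\qed
\end{proof}

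\noindent{\bf The construction.}
Take a certificate game. Let $Q$ be the disjoint union of the state sets of its
automata, $\delta$ their joint transition function, and $q^j$ the initial state
of $D_j$.
Given $x_*$, $X_0$ and $X_1$, we build a game $G$ over $W$.

The locations are $\lstart$, $\lidle$, $\lwin$ and $\llose$, all labelled $x_*$,
and the \emph{monitors} $(q,x)\in Q\times X$, where $(q,x)$ is labelled $x$.
The alphabets are $\Sigma_I=A\cup\set{\areset,\aclaim}$ and $\Sigma_O=B$.
The transitions are as follows.
\begin{enumerate}
\item From $\lstart$, whatever the letters, the play moves to $\lidle$ with
probability $1/2$ and to each $(q^j,x_*)$ with probability $1/(2d)$.
\item On $(a,b)\in A\times B$, the location $\lidle$ is unchanged.
From a monitor $(q,x)$, a bit $z$ and then a label $x'\in X_z$ are drawn
uniformly, and the play moves to $(\delta(q,(a,b,z)),x')$.
\item On $\areset$, the play moves from $\lidle$ and from every monitor to
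$\lstart$.
\item On $\aclaim$, the play moves to $\lwin$ from $\lidle$ and from the monitors
$(q,x)$ with $q$ accepting. From the other monitors it moves to $\llose$.
\item The locations $\lwin$ and $\llose$ are absorbing.
\end{enumerate}
The initial location is $\lstart$.
The objective is $\Reach(\set\lwin)$, which here coincides with
$\Buchi(\set\lwin)$.

A \emph{phase} begins when the play has left $\lstart$, and it ends with the next
$\areset$ or $\aclaim$.
The letters played determine where phases begin and end.
The \emph{word} of a phase is the sequence of pairs in $A\times B$ played in it,
and its \emph{readings} are those of the same rounds. Thus the reading received on
entering the phase is not counted.

Intuitively, at $\lidle$ the noise produces a candidate certificate that Player~2
does not see.
Player~1 can never rule out that a monitor has been reading this candidate, so he
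can claim only when it is valid.

\begin{lemma}\label{lem:sound}
Assume (a). If Adam wins the certificate game, then Player~1 does not win $G$
almost surely against the ordinary opponent.
\end{lemma}
\begin{proof}
Let $\beta$ follow a pure winning strategy of Adam, restarted in each phase, and
play a fixed letter in all other rounds.
It depends only on the letters, so it is ordinary.
We show that any $\alpha$ that reaches $\lwin$ with positive probability against
$\beta$ also reaches $\llose$ with positive probability.

For such an $\alpha$ there is a history $h$ of positive probability that ends in
$\lidle$ or in a monitor, with $\alpha(\view(h))(\aclaim)>0$.
Let $w$ be the word and $y_1\cdots y_t$ the readings of its last phase.
Each $y_i$ lies in $Y_0\cup Y_1$. This holds by (a) if the phase is spent in
$\lidle$, and by construction otherwise.
Choose bits $z_i$ and labels $x_i\in X_{z_i}$ with $W(x_i)(y_i)>0$.
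The word $w$ follows Adam's winning strategy, so it is not certified.
Hence some $D_j$ has a rejecting run $q^j,q_1,\dots,q_t$ on $(w,z_1\cdots z_t)$.

Obtain $h'$ from $h$ by replacing the locations of the last phase by
\[
(q^j,x_*),\ (q_1,x_1),\ \dots,\ (q_t,x_t).
\]
The first location of a phase always has label $x_*$, so the reading received on
entering the phase is still possible.
Thus $h'$ is legal and has the same view as $h$.
Both strategies act along $h'$ as they do along $h$, so $h'$ has positive
probability.
After $h'$, Player~1 claims with positive probability, and the play enters
$\llose$.
\qed
\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that Eve wins the certificate game.
If (b) holds, or if the certificate game is plain, then Player~1 wins $G$ almost
surely against the ordinary opponent.
\end{lemma}
\begin{proof}
Fix a strategy of Eve that wins within $N$ rounds, and fix one certificate for
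each certified word.
In every phase Player~1 follows Eve's strategy until the word $w$ of the phase is
certified.
If the certificate game is plain, he then claims. All automata accept $w$
whatever the bits, so he reaches $\lwin$.

Now assume (b), and let $z_1\cdots z_t$ be the certificate of $w$, where $t\le N$.
Player~1 claims if the readings of the phase are $y^{z_1}\cdots y^{z_t}$, and he
resets otherwise.

Such a claim always leads to $\lwin$. This is clear at $\lidle$.
At a monitor, (b) shows that the bits drawn in the phase were $z_1,\dots,z_t$, so
the current automaton state is accepting.

Fix an ordinary $\beta$ and a history ending in $\lstart$.
With probability $1/2$ the next phase is spent in $\lidle$.
In that case neither player uses the readings of the phase before $w$ is complete.
So, given $w$, these readings are independent with law $\un(\lidle)$.
They equal $y^{z_1}\cdots y^{z_t}$ with probability at least $p^N$, where
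$p=\min_z\un(\lidle)(y^z)>0$.
Every phase therefore ends in $\lwin$ with conditional probability at least
$p^N/2$, and otherwise returns to $\lstart$.
Hence $\lwin$ is reached with probability~$1$.
\qed
\end{proof}

We can now classify all channels.

\begin{theorem}\label{thm:dichotomy}
Fix a channel $W$, and consider almost-sure winning for reachability or for
B\"uchi objectives in games over $W$, under the measure~\eqref{eq:measure}.
\begin{enumerate}
\item \emph{($W$ focused).} The problem is EXPTIME-complete against the ordinary
opponent. In every game the answer is the same as against the all-powerful
opponent.
\item \emph{($W$ not focused).} The problem is 2EXPTIME-complete against the
ordinary opponent. In some game Player~1 wins against the ordinary opponent but
not against the all-powerful one.
\end{enumerate}
\end{theorem}
\begin{proof}
The game $G$ is built in polynomial time.
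In the first case, the upper bound and the equality of the answers are
Theorem~\ref{thm:upper}(2).
For the lower bound, take any input $x_*$ and put $X_0=X_1=\set{x_*}$, so that
(a) holds.
Lemmas~\ref{lem:sound} and~\ref{lem:complete} then reduce plain certificate games
to our problem, and Lemma~\ref{lem:cert} applies.

In the second case, the upper bound is Theorem~\ref{thm:known}(1).
With the data of Lemma~\ref{lem:fork}, Lemmas~\ref{lem:sound}
and~\ref{lem:complete} reduce general certificate games to our problem, and
Lemma~\ref{lem:cert} gives the lower bound.
If the two opponents gave the same answer in all games over $W$, then a
2EXPTIME-hard problem would be in EXPTIME by Theorem~\ref{thm:known}(1).
This contradicts the time hierarchy theorem.
\qed
\end{proof}

The next theorem closes the five gaps. Table~\ref{tab:complexity} shows the
resulting classification.

\begin{theorem}\label{thm:main}
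Consider games with probabilistic uncertainty against the ordinary opponent, under
the measure~\eqref{eq:measure}.
\begin{enumerate}
\item Almost-sure winning for reachability and for B\"uchi objectives is
2EXPTIME-complete.
For each fixed rational $\varepsilon\in(0,1)$, hardness holds even if $Y=L$ and
$\un(\ell)(\ell)\ge1-\varepsilon$ for all $\ell\in L$.
\item Positive winning for safety and for coB\"uchi objectives is
EXPTIME-complete.
\item Positive winning for reachability objectives is PTIME-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Completeness follows from Theorem~\ref{thm:known}(1) and from
Theorem~\ref{thm:dichotomy} for the threshold channel.
For the second assertion, build the locations and transitions of $G$ with
$X=\set{0,*,1}$, $x_*=*$ and $X_z=\set z$.
Let $L_z$ be the set of locations labelled $z$, for $z\in\set{0,1}$.
Define a sensor with $Y=L$ as follows.
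A location labelled $*$ has support $L$, and a location labelled $z$ has support
$Y_z=L\setminus L_{1-z}$.
Every location lies in its own support. Put mass $1-\varepsilon$ on the location
itself, and spread the remaining mass uniformly over the support.
Conditions (a) and (b) hold for these supports, with any $y^z\in L_z$.
The proofs of Lemmas~\ref{lem:sound} and~\ref{lem:complete} need only that
locations with equal labels have equal supports, so they apply unchanged.

2. Combine Theorem~\ref{thm:upper}(1) and Theorem~\ref{thm:known}(2).

3. The upper bound is Theorem~\ref{thm:upper}(1).
For deterministic $\Delta$, the set $R$ of Lemma~\ref{lem:posreach} is the winning
region of a perfect-information reachability game. So the problem contains
reachability in AND-OR graphs, which is PTIME-hard~\cite{Imm81}.
\qed
\end{proof}

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
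\hline
 & Sure & \multicolumn{2}{c|}{Almost-sure} & \multicolumn{2}{c|}{Positive}\\
\cline{2-6}
 & Either opponent & All-powerful & Ordinary & All-powerful & Ordinary\\
\hline
Safety & EXPTIME & EXPTIME & EXPTIME & EXPTIME & {\bf EXPTIME}\\
Reachability & EXPTIME & EXPTIME & {\bf 2EXPTIME} & PTIME & {\bf PTIME}\\
B\"uchi & EXPTIME & EXPTIME & {\bf 2EXPTIME} & Undec. & Undec.\\
coB\"uchi & EXPTIME & Undec. & Undec. & EXPTIME & {\bf EXPTIME}\\
Parity & EXPTIME & Undec. & Undec. & Undec. & Undec.\\
\hline
\end{tabular}
\end{center}
\caption{The classification when each reading is drawn once. Every decidable
problem is complete for the class shown. The bold entries are from
Theorem~\ref{thm:main}, and the others are from~\cite{CCM12}.}
\label{tab:complexity}
\end{table}

\section{Reduction: The Halting Problem to Games with Resampled Readings}
\label{sec:resample}

In this section Player~2 has a single letter, which we omit.
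For a sequence $\rho=\ell_0a_1\ell_1\cdots a_n\ell_n$ of true locations and
letters, the inductive formula in Section~2 of~\cite{CCM12} reads
\begin{equation}\label{eq:resample}
\Prb(\rho\,a\,\ell)=\Prb(\rho)\cdot\Delta(\ell_n,a)(\ell)\cdot
\sum_{y_1,\dots,y_n}\Big(\prod_{i=1}^n\un(\ell_i)(y_i)\Big)\,
\alpha(a_1y_1\cdots a_ny_n)(a).
\end{equation}
Thus in every round $\alpha$ is applied to a new, independent \emph{sample} of
all the readings so far.

This differs from~\eqref{eq:measure}.
Let $y_1$ be a fair bit, and let $\alpha$ play $y_1$ in rounds $2$ and $3$.
These two letters agree with probability $1$ under~\eqref{eq:measure}, and with
probability $1/2$ under~\eqref{eq:resample}.
So Lemmas~1 and~2 of~\cite{CCM12}, which identify the two measures, fail as stated.
We show that no other effective reduction can take their place.

\smallskip\noindent{\bf The source problem.}
We are given an alphabet $\Gamma$ and deterministic finite automata for sets
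$I,F\subseteq\Gamma^+$ and $E\subseteq(\Gamma\times\Gamma)^+$.
We regard $E$ as a set of directed edges between words of equal length.
A word is \emph{reached} if some path, possibly of length zero, leads to it from $I$.
It is undecidable whether a word of $F$ is reached.
Indeed, let $I$ be the blank initial configurations of a Turing machine, of all
lengths, let $E$ be its one-step relation, and let $F$ be its halting
configurations.

\smallskip\noindent{\bf The construction.}
Bits are added modulo~$2$.
A \emph{vertex} is a pair $(v,j)\in\Gamma^+\times\set{0,1}$, and $j$ is its
\emph{tag}.
There are two kinds of \emph{scenario}, and each has an associated vertex.
\begin{itemize}
\item A \emph{vertex scenario} is a vertex $(u,i)$. It is its own associated
vertex.
\item An \emph{edge scenario} is a tuple $(u,u',i,s)$, where $u,u'\in\Gamma^+$
have equal length and $i,s$ are bits.
Its vertex is $(u,i)$ if $s=0$, and $(u',i+1)$ if $s=1$.
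\end{itemize}
Player~1 has the letters $0$, $1$ and $\apass$.
The locations $\lstart$, $\lok$ and $\llose$ each have a deterministic reading
that no other location produces.
The play begins in $\lstart$, the location $\lok$ always leads to $\lstart$, and
$\llose$ is absorbing.
From $\lstart$ the game runs the following \emph{trial}.
\begin{enumerate}
\item \emph{Generation.}
The kind of scenario and its bits are drawn uniformly.
Its words are then drawn uniformly, one position per round, stopping after each
position with probability $1/2$.
The location stores the kind, the bits, the current symbols, and the states of the
three automata.
At $\lstart$ and in these locations, any letter other than $\apass$ leads to
$\llose$.

Let $(v,j)$ be the vertex of the scenario.
In a vertex scenario, position $k$ produces the \emph{vertex reading} $(v_k,j)$.
In an edge scenario it produces this vertex reading or the \emph{edge reading}
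$(u_k,u'_k,i)$, each with probability $1/2$.

\item \emph{First query.}
The play then enters a location that keeps the stored data and has the reading
$?_1$.
In a vertex scenario $(u,i)$, it moves to $\llose$ if the letter played is
$\apass$, or if $u\in I$ and the letter is $i$, or if $u\in F$ and the letter is
$i+1$. Otherwise it moves to $\lok$.
In an edge scenario, it moves to the second query if $(u,u')\in E$ and the letter
is $i+1$. Otherwise it moves to $\lok$.

\item \emph{Second query.}
The reading is $?_2$.
The letter $i+s$, which is the tag of the vertex, leads to $\lok$. The other
letters lead to $\llose$.
\end{enumerate}
This is a finite game, computable from the automata, and each trial ends with
probability~$1$.
Intuitively, the answer $j+1$ for a vertex $(v,j)$ asserts that $v$ is reached.
The second query forces these assertions to propagate along edges.

\begin{lemma}\label{lem:nopath}
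If no word of $F$ is reached, then under~\eqref{eq:resample} some strategy avoids
$\llose$ with probability~$1$.
\end{lemma}
\begin{proof}
Put $\col(v,j)=j+1$ if $v$ is reached, and $\col(v,j)=j$ otherwise.
The strategy passes outside the queries.
At a query it looks at the sampled readings of the generation step of the current
trial.
\begin{itemize}
\item At $?_1$, if they are all vertex readings, then they spell a vertex $(v,j)$
and it plays $\col(v,j)$. Otherwise it passes.
\item At $?_2$, if one of them is a vertex reading, it plays the tag shown there.
Otherwise they spell $(u,u',i)$. It then plays $i$ if $u$ is reached, and $i+1$
if not.
\end{itemize}
Vertex scenarios end in $\lok$, because all words of $I$ and no words of $F$ are
reached.
In an edge scenario, the second query occurs only if $(u,u')\in E$ and $\col$
takes the value $i+1$ on the vertex of the scenario.
An answer taken from a vertex reading is right, so consider a sample of edge
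readings only.
If $u$ is reached, then so is $u'$, and $\col(u',i+1)=i$. Hence $s=0$.
If $u$ is not reached, then $\col(u,i)=i$. Hence $s=1$.
In both cases the answer is $i+s$.
\qed
\end{proof}

\begin{lemma}\label{lem:path}
If a word of $F$ is reached, then there is $\eta>0$ such that,
under~\eqref{eq:resample} and for every strategy, each trial ends in $\llose$ with
probability at least $\eta$, conditionally on the preceding locations and letters.
\end{lemma}
\begin{proof}
Let $u^0,\dots,u^r$ be a path from $I$ to $F$, made of words of length $n$.
Fix a strategy and a prefix $\rho$ ending in $\lstart$.
The sample in~\eqref{eq:resample} has a product law.
So we may average the strategy over the readings of $\rho$, and obtain a strategy
$\alpha$ that governs the next trial and depends only on the view of that trial.

For $v\in\Gamma^n$, let $g(v,j)$ be a most likely letter of $\alpha$ at $?_1$,
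when it has always passed and the sample consists of the vertex readings of
$(v,j)$.
Let $g'(u,u',i)$ be a most likely letter at $?_2$, when it has passed until the
first query, has played $i+1$ there, and the sample consists of the edge readings
of $(u,u',i)$.
Each of these letters has probability at least $1/3$ at its view.

We choose a scenario in which, if the first query is entered, $\llose$ follows with
probability at least $4^{-n}/9$. Indices used as bits are read modulo~$2$.
If for some $t$ the letter $g(u^t,t)$ loses in the vertex scenario $(u^t,t)$, we
choose that scenario.
Otherwise all the letters $g(u^t,t)$ are bits, with $g(u^0,0)=1$ and $g(u^r,r)=r$.
So there is $t<r$ with
\[
g(u^t,t)=t+1=g(u^{t+1},t+1).
\]
Choose $s$ such that $t+s\ne g'(u^t,u^{t+1},t)$, and take the edge scenario
$(u^t,u^{t+1},t,s)$.
At the first query the sample has only vertex readings with probability $2^{-n}$.
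So, for either value of $s$, the letter $t+1$ is played with probability at least
$2^{-n}/3$.
At the second query the new sample has only edge readings with probability
$2^{-n}$.
So a losing letter is played with conditional probability at least $2^{-n}/3$.

We may regard the scenario as drawn in full when the trial begins.
Every scenario of length $n$ has probability at least
$\frac18(2|\Gamma|^2)^{-n}$.
Given the scenario, the play enters either $\llose$ or the first query.
Hence $\eta=\frac18(2|\Gamma|^2)^{-n}\cdot4^{-n}/9$ has the required property.
\qed
\end{proof}

\begin{theorem}\label{thm:resample}
Under the measure~\eqref{eq:resample}, the following problems are undecidable,
even when Player~2 has a single letter: almost-sure winning for safety,
reachability, B\"uchi and coB\"uchi objectives, and positive winning for safety,
B\"uchi and coB\"uchi objectives.
\end{theorem}
\begin{proof}
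Consider $\Safe(L\setminus\set\llose)$, $\coBuchi(L\setminus\set\llose)$,
$\Buchi(\set\lok)$ and $\Reach(\set\lok)$.
If no word of $F$ is reached, the strategy of Lemma~\ref{lem:nopath} satisfies all
four with probability~$1$.
Otherwise, by Lemma~\ref{lem:path}, every strategy satisfies the first three with
probability~$0$ and the last with probability at most $1-\eta$.
\qed
\end{proof}

Positive reachability is not affected by resampling, for any alphabet of Player~2,
because the strategies in the proof of Lemma~\ref{lem:posreach} ignore the
readings.

\section{Conclusion}

With readings drawn once, every decidable entry in the classification
of~\cite{CCM12} now has matching upper and lower bounds.
For almost-sure reachability and B\"uchi objectives, keeping the readings private
can help the controller exactly over the channels that are not focused.
Over each such channel the problems are as hard as for general two-sided
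partial-observation games.
For positive reachability, safety and coB\"uchi objectives, privacy of the readings
never changes the answer.
If past readings are instead redrawn in every round, then already almost-sure
safety is undecidable.

\end{document}
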